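\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ai}{\operatorname{Ai}}
\newtheorem*{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}

\title{\textbf{Multicritical edge scaling in random partitions\\ via integration by parts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short real-variable proof that the first row of a multicritical random partition has higher-order Tracy--Widom fluctuations.
We treat the Schur measure with equal real Miwa variables $t_n/\epsilon$, tuned to an even order $p$, assuming that $\sum_n n^{p+1}|t_n|<\infty$ and that $\sum_n n t_n\cos n\phi$ attains its maximum on the circle only at $\phi=0$.
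We integrate the Fourier integral for the wave function by parts twice.
The resulting formula gives both the Airy limit and the bound needed for the Fredholm determinant.
We use no saddle point analysis, and infinitely many parameters may be non-zero.
We also show that the condition on the maximum cannot be dropped.
\end{abstract}

\tableofcontents

\section{Introduction}

The Tracy--Widom distribution~\cite{TW94} was found as the limit law of the largest eigenvalue of a Gaussian Hermitian matrix, and it has since appeared in many problems that involve no matrix at all.
Two of them are the longest increasing subsequence of a random permutation~\cite{BDJ} and directed last passage percolation~\cite{Joh}.
It is the first member of a family $F_2,F_4,\ldots$ of Fredholm determinants built from higher-order Airy functions.
This family describes the momenta of fermions in flat traps~\cite{LMS} and is governed by the Painlev\'e II hierarchy~\cite{CCG}.

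Random partitions provide a discrete model for the whole family.
Kimura and Zahabi~\cite{KZ}, and independently Betea, Bouttier and Walsh~\cite{BBW1}, found that the parameters of the Schur measure~\cite{Oko} can be tuned so that the first row $\lambda_1$ has the limit law $F_p$.
The derivation in~\cite{KZ} is formal.
It expands a difference equation for the wave function, out of which the correlation kernel is built, and it does not estimate the errors.
A complete proof was given in~\cite[Theorem~1]{BBW2}, for finitely many non-zero parameters and under a monotonicity condition.
That proof writes the kernel as a double contour integral, splits it into a central region near a degenerate saddle point and a tail region, and estimates each part.
A further decay estimate carries the limit over to the determinant.
More recently, Aida and Kimura~\cite{AK} made the wave function approach rigorous for the correlation functions of the shifted Schur measure, again by a saddle point analysis and under similar restrictions.

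Our aim is to give a simpler proof.
We take equal real Miwa variables $t_n/\epsilon$ and an even integer $p\ge2$, and put $D(\phi)=2\sum_n nt_n\cos n\phi$.
We assume that $\sum_n n^{p+1}|t_n|<\infty$, that $D(\phi)=\beta-d\,\phi^p+o(\phi^p)$ at the origin with $d>0$, and that $D$ attains its maximum on the circle only at $\phi=0$.
We then prove that, for every real $s$,
\[
 \lim_{\epsilon\to0}\mathbb{P}\left[\frac{\lambda_1-\beta/\epsilon}{(d/\epsilon)^{1/(p+1)}}<s\right]=F_p(s).
\]
This is the main statement of~\cite[\S5]{KZ}, and it contains~\cite[Theorem~1]{BBW2}.
The condition on the maximum is not stated in~\cite{KZ}, but the statement is false without it, as we show in Section~\ref{sec:fail}.

The argument rests on one observation.
To pass to the limit in the determinant, it is enough that the scaled wave function decays like $\xi^{-3/2}$, and two integrations by parts give this much.
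The same formula also gives the Airy limit, so everything else is dominated convergence.
No contour is deformed, no integral is split into regions, and the Fredholm series is never estimated.
Since analyticity plays no role, infinitely many parameters cost nothing extra in the asymptotic analysis.

The tools themselves are classical.
Like the earlier works, we start from the exact formula of Borodin and Okounkov~\cite{BO}, and we follow~\cite{KZ} in working with the wave function.
Scaling the two Hankel factors of the kernel separately is a method of Gravner, Tracy and Widom~\cite{GTW,TW04}, who combine it with steepest descent.
Repeated integration by parts is the standard way to treat oscillatory integrals~\cite[\S\S7.7--7.8]{Hor}.
Our contribution is to notice that it can replace the whole saddle point analysis in this problem.

The plan is as follows.
Section~\ref{sec:schur} recalls the Schur measure and the two results that we quote.
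Section~\ref{sec:wave} contains the estimate for the wave function.
We apply it to the kernel in Section~\ref{sec:kernel} and obtain the theorem in Section~\ref{sec:TW}.
The remaining sections give examples and comments, and are not needed for the proof.

\section{Random partitions and the Schur measure}\label{sec:schur}

Let $t=(t_n)_{n\ge1}$ be a real sequence with $\sum_n n|t_n|<\infty$, and let $\epsilon>0$.
The Schur function in the Miwa variables is $s_\lambda(t)=\det(h_{\lambda_i-i+j})$, where $\sum_m h_mz^m=\exp\sum_n t_nz^n$.
We study the Schur measure
\begin{equation}\label{eq:measure}
 \mathbb{P}[\lambda]=\frac1Z\,s_\lambda(t/\epsilon)^2,
 \qquad
 Z=\exp\Big(\epsilon^{-2}\sum_{n\ge1}nt_n^2\Big),
\end{equation}
which has total mass one by the Cauchy identity.
The wave function $J$ and the kernel $K$ are defined by
\begin{gather}
 \mathsf{J}(z)=\exp\Big(\frac1\epsilon\sum_{n\ge1}t_n(z^n-z^{-n})\Big)=\sum_{x\in\mathbb{Z}}J(x)z^x
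 \qquad(|z|=1),\label{eq:J}\\
 K(x,y)=\sum_{l\ge1}J(x+l)J(y+l)\qquad(x,y\in\mathbb{Z}).\label{eq:K}
\end{gather}
Our sites differ by $1/2$ from those of~\cite{KZ}.
The function $\mathsf{J}$ is $C^1$ and unimodular on the circle, and $J$ is real.
The restriction of $K$ to $\{N,N+1,\ldots\}$ is the square of the Hankel matrix
\begin{equation}
 H_N=\big(J(N+1+i+j)\big)_{i,j\ge0},
 \qquad
 \|H_N\|_2^2=\sum_{x>N}(x-N)J(x)^2<\infty,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

We quote two results.
The first is that the Fredholm determinant is continuous in the trace norm $\|\cdot\|_1$~\cite[Theorem~3.4]{Sim}.
Since $\|A^2-B^2\|_1\le\|A-B\|_2\,(\|A\|_2+\|B\|_2)$, it follows that
\begin{equation}\label{eq:cont}
 A\mapsto\det(1-A^2)\quad\text{is continuous in the Hilbert--Schmidt norm.}
\end{equation}
The second is the exact formula of Borodin and Okounkov~\cite[Theorem~1 and \S3]{BO}: for every integer $N\ge1$,
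\begin{equation}\label{eq:BO}
 \mathbb{P}[\lambda_1\le N]=\det(1-K)_{\ell^2(\{N,N+1,\ldots\})}=\det(1-H_N^2).
\end{equation}
It is proved there for exponentially decaying $t$, and extends to our sequences by truncation.%
\footnote{Compare \cite[Remark~3]{BO}.
Fix $\epsilon$, replace $t_n$ by $0$ for $n>R$, and let $R\to\infty$.
Each $s_\lambda$ involves finitely many $t_n$, and $Z$ converges.
Hence the probability measures~\eqref{eq:measure} converge pointwise, and so in total variation.
Also $\mathsf{J}$ converges in $C^1$, so $H_N$ converges in $\|\cdot\|_2$ by Parseval's identity.
By~\eqref{eq:cont}, both sides of~\eqref{eq:BO} pass to the limit.}

\section{Wave function analysis}\label{sec:wave}

Fix an even integer $p\ge2$.
With the notation $\alpha_j$, $\beta$ of~\cite{KZ}, put
\begin{equation}
 \alpha_j=\frac{1+(-1)^j}{j!}\sum_{n\ge1}n^{j+1}t_n,
 \qquad
 \beta=\alpha_0,
 \qquad
 D(\phi)=2\sum_{n\ge1}nt_n\cos n\phi .
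\end{equation}
We make three assumptions.
\begin{itemize}
 \item[(A)] $\sum_n n^{p+1}|t_n|<\infty$.
 \item[(B)] $\alpha_j=0$ for $0<j<p$, and $\alpha_p\neq0$.
 \item[(C)] $D(\phi)<\beta$ for $0<|\phi|\le\pi$.
\end{itemize}
Condition (A) says that the series for $\alpha_p$ converges absolutely, and (B) is the multicritical tuning.
By (A), $D$ is of class $C^p$, with $D^{(j)}(0)=\ii^j j!\,\alpha_j$ for $j\le p$.
So (B) and (C) give $D(\phi)=\beta-|\alpha_p|\phi^p+o(\phi^p)$.
Moreover $\beta>0$, since $D$ has mean zero.
We define the scale $L$ and the scaling variable $\xi$ of a site $x\in\mathbb{Z}$ by%
\footnote{Condition (C) forces $\alpha_p$ to have the sign $(-1)^{p/2+1}$.
When $4$ divides $p$, the scale in~\cite{KZ} must therefore be read with $|\alpha_p|$, as in~\cite{BBW2}.}
\begin{equation}\label{eq:scale}
 L=\big(|\alpha_p|/\epsilon\big)^{\frac1{p+1}},
 \qquad
 x=\beta/\epsilon+L\xi .
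\end{equation}

Let $w=(\beta-D)/|\alpha_p|$.
We write $J(x)$ as a Fourier coefficient and substitute $z=\ee^{\ii k/L}$.
Since $\mathsf{J}(\ee^{\ii\phi})=\exp\big(\frac{\ii}{\epsilon}\int_0^\phi D\big)$, this gives
\begin{equation}\label{eq:Fourier}
 LJ(x)=\frac1{2\pi}\int_{-\pi L}^{\pi L}\ee^{-\ii\Phi(k)}\,\dd k,
 \qquad
 \Phi(k)=\xi k+\int_0^kW,
 \qquad
 W(k)=L^pw(k/L).
\end{equation}
The expected limit is the same integral with $k^p$ in place of $W$.
This is the $p$-Airy function,%
\footnote{The existence of the limit is shown below, and $\Ai_2=\Ai$.
The function is called $\Ai_{p+1}$ in~\cite[(1.9)]{BBW2}, where it is written as an integral in $\zeta=\ii k$ along $\operatorname{Re}\zeta=1$.
The two definitions agree by Cauchy's theorem, because the integrand is $O(\ee^{-R^p\operatorname{Re}\zeta/2})$ on the two connecting segments.}
\begin{equation}\label{eq:Airy}
 \Ai_p(\xi)=\lim_{R\to\infty}\frac1{2\pi}\int_{-R}^{R}\exp\Big(-\ii\xi k-\ii\,\frac{k^{p+1}}{p+1}\Big)\,\dd k .
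\end{equation}

Fix $s\in\mathbb{R}$ and let $\xi\ge s$.
From now on $c$ and $C$ are positive constants that depend only on $t$, $p$ and $s$.
For $j=0,1,2$, Taylor's theorem shows that $m_j(\phi)=w^{(j)}(\phi)/\phi^{p-j}$ is continuous on $[-\pi,\pi]$, with $m_j(0)=p!/(p-j)!$.
By (C), $m_0$ is positive.
Since $W^{(j)}(k)=k^{p-j}m_j(k/L)$, we have
\begin{equation}\label{eq:W}
 W\ge ck^p,
 \qquad
 |W'|+|W''|\le C(1+k^p)
 \qquad(|k|\le\pi L),
\end{equation}
and $W$, $W'$, $W''$ tend locally uniformly to $k^p$ and its first two derivatives as $\epsilon\to0$.

We now integrate by parts.
To avoid dividing by $\Phi'=\xi+W$, which may vanish, we put
\begin{equation}
 g=\frac1{1+\ii(\xi+W)},
 \qquad
 Ta=ga+(ga)' .
\end{equation}
Since $\ii\Phi'g=1-g$, every $C^1$ function $a(k)$ satisfies $(ga\,\ee^{-\ii\Phi})'=(Ta-a)\,\ee^{-\ii\Phi}$.
We add this identity for $a=1$ and for $a=T1$.
With $r=g\,(1+T1)$ and $b=T^21$, the result is
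\begin{equation}\label{eq:key}
 \ee^{-\ii\Phi}=b\,\ee^{-\ii\Phi}-\big(r\,\ee^{-\ii\Phi}\big)',
\end{equation}
and $g'=-\ii W'g^2$ gives
\begin{equation}\label{eq:rb}
 r=g+g^2-\ii W'g^3,
 \qquad
 b=g^2-\ii\,(3W'+W'')\,g^3-3(W')^2g^4 .
\end{equation}
Put $\sigma=1+(\xi-s)+k^p\ge1$.
By~\eqref{eq:W} we have $\sigma\le C(1+|\xi+W|)$ and $|W'|+|W''|\le C\sigma$.
Hence
\begin{equation}\label{eq:bounds}
 |g|\le C\sigma^{-1},\qquad |r|\le C\sigma^{-1},\qquad |b|\le C\sigma^{-2}.
\end{equation}

Both $r$ and $\ee^{-\ii\Phi}=z^{-x}\mathsf{J}(z)$ have period $2\pi L$ in $k$, so the last term of~\eqref{eq:key} integrates to zero:
\begin{equation}\label{eq:main}
 LJ(x)=\frac1{2\pi}\int_{-\pi L}^{\pi L}b\,\ee^{-\ii\Phi}\,\dd k .
\end{equation}
The function $k^p$ satisfies~\eqref{eq:W} on the whole line, so \eqref{eq:key}--\eqref{eq:bounds} also hold with $k^p$ in place of $W$.
We mark this case by a subscript $\infty$.
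The boundary terms at $\pm R$ are then $O(R^{-p})$, so the limit~\eqref{eq:Airy} exists and
\begin{equation}\label{eq:mainAiry}
 \Ai_p(\xi)=\frac1{2\pi}\int_{\mathbb{R}}b_\infty\,\ee^{-\ii\Phi_\infty}\,\dd k .
\end{equation}

Two conclusions follow from~\eqref{eq:bounds}.
First, both integrals are bounded by
\[
 C\int_{\mathbb{R}}\frac{\dd k}{(1+\xi-s+k^p)^2}=C'(1+\xi-s)^{-2+1/p}\le C'(1+\xi-s)^{-3/2}.
\]
Second, if $\epsilon\to0$ and $\xi$ converges, the integrand of~\eqref{eq:main} tends pointwise to that of~\eqref{eq:mainAiry} and is dominated by $C(1+k^p)^{-2}$.
As $s$ is arbitrary, we have proved the following.

\begin{proposition}
Assume \textup{(A)--(C)}, and let $x\in\mathbb{Z}$ and $\xi$ be related by~\eqref{eq:scale}.
For every $s\in\mathbb{R}$ there is a constant $C$, independent of $\epsilon$, such that
\begin{equation}\label{eq:decay}
 |LJ(x)|,\ |\Ai_p(\xi)|\le C(1+\xi-s)^{-3/2}\qquad(\xi\ge s).
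\end{equation}
If $\epsilon\to0$ and $\xi\to\xi_0$, then $LJ(x)\to\Ai_p(\xi_0)$.
\end{proposition}

\section{Kernel analysis}\label{sec:kernel}

The $p$-Airy kernel is
\begin{equation}
 K_{p\text{-Airy}}(\xi,\eta)=\int_0^\infty\Ai_p(\xi+v)\Ai_p(\eta+v)\,\dd v .
\end{equation}
Let $A_s$ be the operator on $L^2(0,\infty)$ with kernel $\Ai_p(s+u+v)$.
Then $A_s^2$ is the operator $K_{p\text{-Airy}}$ on $L^2(s,\infty)$, translated by $s$.
We compare $H_N$ with $A_s$.

Let $N$ be the largest integer strictly less than $\beta/\epsilon+sL$.
The functions $L^{1/2}\mathbf{1}_{[i/L,(i+1)/L)}$, $i\ge0$, are orthonormal in $L^2(0,\infty)$.
We let $H_N$ act on their closed span, and by zero on its orthogonal complement.
This does not change $\det(1-H_N^2)$, and it turns $H_N$ into the integral operator with kernel
\begin{equation}
 h_\epsilon(u,v)=LJ\big(N+1+\lfloor Lu\rfloor+\lfloor Lv\rfloor\big).
\end{equation}
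The scaling variable of the argument of $J$ is at least $s$, and it differs from $s+u+v$ by at most $2/L$.
The Proposition therefore gives, for $L\ge4$,
\begin{equation}
 |h_\epsilon(u,v)|\le C(1+u+v)^{-3/2},
 \qquad
 h_\epsilon(u,v)\xrightarrow{\ \epsilon\to0\ }\Ai_p(s+u+v).
\end{equation}
The bound is square integrable on $(0,\infty)^2$.
By dominated convergence,
\begin{equation}\label{eq:HS}
 \|H_N-A_s\|_2\xrightarrow{\ \epsilon\to0\ }0 .
\end{equation}

The pointwise limit of the kernel is not needed below, but it follows in the same way.
If the scaling variables of $x$ and $y$ tend to $\xi$ and $\eta$, then
\[
 LK(x,y)=\int_0^\infty LJ\big(x+1+\lfloor Lv\rfloor\big)\,LJ\big(y+1+\lfloor Lv\rfloor\big)\,\dd v
 \ \longrightarrow\ K_{p\text{-Airy}}(\xi,\eta).
\]

\section{Higher-order Tracy--Widom distribution}\label{sec:TW}

The higher-order Tracy--Widom distribution is
\begin{equation}
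 F_p(s)=\det(1-K_{p\text{-Airy}})_{L^2(s,\infty)}=\det(1-A_s^2).
\end{equation}
With $N$ as in Section~\ref{sec:kernel}, the event $\lambda_1<\beta/\epsilon+sL$ is the event $\lambda_1\le N$.
Since $\beta>0$, we have $N\ge1$ for small $\epsilon$.
By~\eqref{eq:BO} the probability of this event is $\det(1-H_N^2)$, which tends to $\det(1-A_s^2)$ by~\eqref{eq:HS} and~\eqref{eq:cont}.
This completes the proof of the main result.

\begin{theorem}
Let $p\ge2$ be even, and let $t$ be a real sequence satisfying \textup{(A)}, \textup{(B)} and \textup{(C)}.
Under the Schur measure~\eqref{eq:measure}, for every $s\in\mathbb{R}$,
\begin{equation}\label{eq:theorem}
 \lim_{\epsilon\to0}\mathbb{P}\left[\frac{\lambda_1-\beta/\epsilon}{(|\alpha_p|/\epsilon)^{\frac1{p+1}}}<s\right]=F_p(s).
\end{equation}
\end{theorem}

In~\cite[Theorem~1]{BBW2}, $t$ has finite support, (B) holds, and $D'\le0$ on $[0,\pi]$.
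Then $D$ is a non-constant trigonometric polynomial, so it decreases strictly on $[0,\pi]$.
Thus (A) and (C) hold, and that theorem is a special case.

\section{Examples}

\subsection{Plancherel measure and its generalizations}

Suppose that all $t_n\ge0$, that $t_1>0$, and that $\sum_n n^3t_n<\infty$.
Then (A)--(C) hold with $p=2$, whether or not $D$ is monotone on $[0,\pi]$.
The choice $t_n=\delta_{n,1}$ is the Poissonized Plancherel measure, with $\beta=2$ and $\alpha_2=1$.
Here~\eqref{eq:theorem} is the Poissonized form of the Baik--Deift--Johansson theorem~\cite{BDJ}.
The choice $t_n=q^n/n$, with $0<q<1$, has infinite support.
It gives $\beta=2q/(1-q)$ and $\alpha_2=q(1+q)/(1-q)^3$, as in Johansson's theorem for geometric last passage percolation in a square~\cite{Joh}.

For any even $p$ we may define $t$ by $D(\phi)=\binom{p}{p/2}-(2-2\cos\phi)^{p/2}$.
Then (A)--(C) hold with $|\alpha_p|=1$.
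Up to normalization, these are the minimal multicritical measures of~\cite{BBW2}.

\subsection{Failure without the condition on the maximum}\label{sec:fail}

We keep (A) and (B), and let $N$ be as in Section~\ref{sec:kernel}.

Suppose first that $\max D>\beta$, as happens for $t=(-1,1,0,0,\ldots)$ and $p=2$.
By Parseval's identity, for real $\tau$,
\[
 \sum_xJ(x)^2\ee^{\ii\tau\epsilon x}
 =\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(\frac\ii\epsilon\int_\phi^{\phi+\epsilon\tau}D\Big)\dd\phi
 \ \longrightarrow\
 \frac1{2\pi}\int_{-\pi}^{\pi}\ee^{\ii\tau D(\phi)}\dd\phi .
\]
So under the probability weights $J(x)^2$, the variable $\epsilon x$ converges in law to $D(\phi)$ with $\phi$ uniform.
Since $\epsilon N\to\beta$, we get
\[
 \liminf_{\epsilon\to0}\,\epsilon\|H_N\|_2^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}\max(D-\beta,0)\,\dd\phi>0 .
\]
The symmetric matrix $H_N$ is a corner of a unitary matrix, because $|\mathsf{J}|=1$.
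Hence $\det(1-H_N^2)\le\exp(-\|H_N\|_2^2)\to0$, and the limit in~\eqref{eq:theorem} is $0$ for every $s$.
On the other hand, $F_p(s)\to1$ as $s\to\infty$, because $\|A_s\|_2\to0$.

The statement can also fail when the maximum equals $\beta$ but is attained twice.
Take $t_n=\delta_{n,2}$ and $p=2$, so that $D=4\cos2\phi$, $\beta=4$ and $L=2\epsilon^{-1/3}$.
Then $J$ vanishes at odd sites, and $J(2m)$ is the Plancherel wave function at $m$.
By~\eqref{eq:K}, the kernel is the direct sum of two Plancherel kernels, one on the even sites and one on the odd sites.
Therefore
\[
 \mathbb{P}[\lambda_1\le N]
 =\mathbb{P}_{\mathrm{Pl}}\big[\lambda_1\le\lceil N/2\rceil\big]\;
  \mathbb{P}_{\mathrm{Pl}}\big[\lambda_1\le\lfloor N/2\rfloor\big].
\]
Since $N/2=2/\epsilon+s\epsilon^{-1/3}+O(1)$ and $F_2$ is continuous, the Theorem for the Plancherel measure shows that the limit is $F_2(s)^2$.
This is an instance of the split Fermi seas studied by Walsh~\cite{Wal}.

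\section{Discussion}

Under (A)--(C), we have obtained the edge limits of the wave function, the kernel and the law of $\lambda_1$ from the single identity~\eqref{eq:key}.
The bound~\eqref{eq:decay} is much weaker than the exponential decay that a contour shift gives for analytic symbols.
It suffices because the determinant only requires $\xi J^2$ to be controlled in $L^1$.

We have worked with equal parameters and even $p$, which is the setting of the limit law in~\cite{KZ}.
That paper also discusses the wave function for odd $p$ and unequal parameters, a conjectural phase transition, and the limit shape.
We prove nothing about these.
For odd $p$ the derivative of the phase has real zeros however large $\xi$ is, so the bound on $g$ fails and another idea is needed.
It would also be natural to apply~\eqref{eq:key} near each of several maxima of $D$, or to the shifted Schur measure of~\cite{AK}.

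\end{document}
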